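# A Short Proof of Stability and Convergence for Two-Timescale Markovian Stochastic Approximations

Claude

*Autonomous unpublished manuscript*

## Abstract

This work revisits a theorem of Mahadevan, Chen, Liu and Zhang (2026): two-timescale stochastic approximation with Markovian noise is almost surely bounded and convergent, without projections or a compact noise space. The original proof compares interpolated iterates with ODE trajectories four times and needs a separate bound to link the timescales. We give a short, self-contained proof of the full theorem, under slightly weaker assumptions. The key idea is to divide the iterates by their running max and look only backward in time, where they are bounded by construction. One estimate on short time windows, used once per timescale, shows that the scaled iterates have a single limit point. Both stability and convergence follow.

## 1 Introduction

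Two-timescale stochastic approximation (SA; Borkar, 1997) runs two coupled noisy recursions, one with much smaller step sizes than the other. It is the usual model for actor-critic and gradient temporal difference methods in reinforcement learning. The main obstacle to proving convergence is *stability*, the almost sure boundedness of the iterates.

Borkar and Meyn (2000) derive stability for one timescale from an ODE at infinity. Lakshminarayanan and Bhatnagar (2017) extend their criterion to two timescales, and Liu et al. (2025) extend it to Markovian noise. Mahadevan et al. (2026) achieve both extensions at once. To our knowledge, theirs is the only earlier proof in this generality. It spans five appendices and refers to Liu et al. (2025) for parts of the averaging argument. Table 1 compares it with the proof given here.

**Table 1.** Ingredients of the two proofs.

| | Mahadevan et al. (2026) | This work |
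|---|---|---|
| Link between iterates and ODEs | four trajectory comparisons | one local estimate |
| Interpolation, equicontinuity, Arzelà–Ascoli | yes | no |
| Interchange of double limits | yes | no |
| Gronwall bounds on the growth of the iterates | yes | no |
| A priori control of fast iterates by slow iterates | yes | no |
| Comparison of two rescalings | yes | no |
| Attraction uniform in the slow parameter | yes | no |

This work makes two contributions:

1. We prove stability (Theorem 3.2) and convergence (Theorem 3.3) from one lemma (Lemma 3.1). Beyond elementary analysis, we use only the well-posedness of Lipschitz ODEs.
2. We drop some of the original hypotheses and admit step sizes for which the noise need only satisfy the ordinary strong law of large numbers (Remark 3.4).

### 1.1 Technical Innovation

The usual stability argument rescales the iterates at the *start* of a time window. It must then bound their growth over the window. This is hard in the slow timescale, since a slow window contains an unbounded amount of fast time.

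We instead *rescale by a running max taken at or after the end of the window*. All iterates in the window then lie in the unit ball, whichever timescale measures its length. The limit points of these scaled iterates form one compact set that serves both timescales.

We identify this set without approximating any trajectory. We only check that an Euler step of length $\delta$ backward in time, taken from a point of the set, misses the set by $O(\delta^2)$. This requires averaging the noise at a single fixed parameter value. The classical tangency argument of Nagumo (1942), proved below, does the rest.

## 2 Background

Given $x_0\in\mathbb R^{d_1}$ and $y_0\in\mathbb R^{d_2}$, consider

$$
\begin{aligned}
x_{n+1}&=x_n+\alpha_n H(z_n,W_{n+1}),\\
y_{n+1}&=y_n+\beta_n G(z_n,W_{n+1}),
\end{aligned}\tag{1}
$$

where $z_n\doteq(x_n,y_n)$ and $\{W_n\}$ is a Markov chain on a general state space. For $F\in\{H,G\}$ and $s\in[1,\infty)$, put
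$$F_s(z,w)\doteq F(sz,w)/s,$$
so that $F_1=F$. For $a\in\{\alpha,\beta\}$, the time elapsed between steps $k$ and $n$ is
$$a[k,n)\doteq\sum_{i=k}^{n-1}a_i .$$

Norms are Euclidean; other norms only change the Lipschitz constants below. An equilibrium is *globally asymptotically stable* (GAS) if it is Lyapunov stable and attracts every solution.

## 3 Main Results

This section states the assumptions, the key lemma and the two theorems. Section 4 proves the lemma. Sections 5 and 6 deduce stability and convergence.

### 3.1 Assumptions

**Assumption 1.** The chain $\{W_n\}$ has a unique stationary distribution. We write $\bar\gamma$ for the mean of a function $\gamma$ under it.

**Assumption 2.** We have $\beta_n/\alpha_n\to0$. Each $a\in\{\alpha,\beta\}$ is positive, decreases to $0$, and satisfies
$$\sum_n a_n=\infty,\qquad a_n-a_{n+1}=O(a_n\alpha_n).$$

**Assumption 3.** For $F\in\{H,G\}$, there are measurable functions $F_\infty,b_F$ and a scalar function $\kappa_F$ with $\lim_{s\to\infty}\kappa_F(s)=0$ such that, for all $s\ge1$, $z$ and $w$,
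$$F_s(z,w)=F_\infty(z,w)+\kappa_F(s)\,b_F(z,w).$$

**Assumption 4.** There is a function $L(w)$ with finite mean $\bar L$ such that, for $c\in\{1,\infty\}$, the maps $H_c(\cdot,w)$ and $G_c(\cdot,w)$ are $L(w)$-Lipschitz. The functions $H_c(z,\cdot)$ and $G_c(z,\cdot)$ have finite means $h_c(z)$ and $g_c(z)$.

It follows that $H_s(\cdot,w)$ and $G_s(\cdot,w)$ are $L(w)$-Lipschitz for every $s$, and that $h_c,g_c$ are $\bar L$-Lipschitz.

**Assumption 5.** For $c\in\{1,\infty\}$:

- for each $y$, the ODE $\dot x=h_c(x,y)$ has a GAS equilibrium $\lambda_c(y)$, and $\lambda_c$ is Lipschitz;
- the ODE $\dot y=g_c(\lambda_c(y),y)$ has a GAS equilibrium $y_c^*$.

Moreover, $y^*_\infty=0$ and $\lambda_\infty(0)=0$. We write $\lambda\doteq\lambda_1$ and $y^*\doteq y_1^*$.

**Assumption 6.** On a single event of probability one,
$$\alpha_n\sum_{i=1}^n\big(\gamma(W_i)-\bar\gamma\big)\to0$$
for $\gamma=L$ and for all $\gamma$ of the form $H(z,\cdot)$ or $G(z,\cdot)$.

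These are implied, in order, by the six assumptions in Appendix B of Mahadevan et al. (2026). Their condition $\beta_n-\beta_{n+1}=O(\beta_n^2)$ implies ours because $\beta_n=O(\alpha_n)$. All other differences are omissions. In particular, we need no Lipschitz or averaging hypothesis on $b_H,b_G$, and we never use the homogeneity of $\lambda_\infty$.

### 3.2 Results

On each sample path, choose a scale as follows.

- If $\sup_n\|z_n\|<\infty$, set $c\doteq1$ and $r_n\doteq1$.
- Otherwise, set $c\doteq\infty$ and $r_n\doteq\max\{1,\|z_0\|,\dots,\|z_n\|\}$.

In both cases $r_n\to c$, and the points $z_n/r_N$ with $n\le N$ form a bounded set. Define the *scaled limit set*

$$K\doteq\bigcap_{m\ge0}\overline{\{z_n/r_N:\ m\le n\le N\}} .$$

It is a decreasing intersection of nonempty compact sets, so it is nonempty and compact. Its elements are exactly the limits of sequences $z_{n_j}/r_{N_j}$ with $N_j\ge n_j\to\infty$.

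**Lemma 3.1 (The Scaled Limit Set Is a Point).** *Under Assumptions 1–6, almost surely*
$$K=\{(\lambda_c(y_c^*),\,y_c^*)\}.$$

The lemma yields the two main theorems of Mahadevan et al. (2026), whose numbering we keep.

**Theorem 3.2 (Stability).** *Under Assumptions 1–6, $\sup_n\|z_n\|<\infty$ almost surely.*

**Theorem 3.3 (Convergence).** *Under Assumptions 1–6, almost surely*
$$\|x_n-\lambda(y_n)\|\to0\qquad\text{and}\qquad z_n\to(\lambda(y^*),y^*).$$

**Remark 3.4.** The original condition $\beta_n-\beta_{n+1}=O(\beta_n^2)$ gives $1/\beta_{n+1}-1/\beta_n=O(1)$. Hence $1/\beta_n=O(n)$ and $n\alpha_n\to\infty$, so Assumption 6 demands a rate in the strong law. Our Assumption 2 also admits
$$\alpha_n=\frac1{n+2},\qquad \beta_n=\frac1{(n+2)\log(n+2)},$$
for which Assumption 6 is the strong law itself.

## 4 Identifying the Scaled Limit Set

We now prove Lemma 3.1. Fix a sample path in the event of Assumption 6. Everything below is deterministic, so points and indices may depend on this path.

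### 4.1 Averaging the Noise

The first lemma averages the noise at a fixed parameter value.

**Lemma 4.1.** *Let $a\in\{\alpha,\beta\}$. Let $k_j\le n_j\le N_j$ be indices with $k_j\to\infty$ and $\sup_j a[k_j,n_j)<\infty$. Put $s_j\doteq r_{N_j}$ and*
$$A_j(\gamma)\doteq\sum_{i=k_j}^{n_j-1}a_i\,\gamma(W_{i+1}).$$
*Then, for every point $p$ and for $(F,f)\in\{(H,h),(G,g)\}$, as $j\to\infty$,*
$$A_j(L)=a[k_j,n_j)\,\bar L+o(1),\qquad A_j\big(F_{s_j}(p,\cdot)\big)=a[k_j,n_j)\,f_c(p)+o(1).$$

*Proof.* Call an integrable function $\gamma$ *good* if $A_j(\gamma)=a[k_j,n_j)\,\bar\gamma+o(1)$. Linear combinations of good functions are good.

Take $\gamma$ as in Assumption 6 and let $S_n\doteq\sum_{i=1}^n(\gamma(W_i)-\bar\gamma)$. Summation by parts gives
$$A_j(\gamma)-a[k_j,n_j)\,\bar\gamma=a_{n_j}S_{n_j}-a_{k_j}S_{k_j}+\sum_{i=k_j}^{n_j-1}(a_i-a_{i+1})S_{i+1}.$$
The boundary terms tend to $0$, because $a_n=O(\alpha_n)$ and $\alpha_nS_n\to0$. Assumption 2 gives $\alpha_{i+1}/\alpha_i\to1$, so
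$$(a_i-a_{i+1})\|S_{i+1}\|=O\big(a_i\,\alpha_{i+1}\|S_{i+1}\|\big)=o(a_i).$$
Since $a[k_j,n_j)$ is bounded, the sum also tends to $0$. Thus $L$ is good, and so is $F_s(p,\cdot)=F(sp,\cdot)/s$ for each finite $s$. This proves the first claim, and the second when $c=1$.

Now let $c=\infty$. If $\kappa_F$ vanishes on $[1,\infty)$, then $F_{s_j}=F_\infty=F$ and we are done. Otherwise, since $\kappa_F$ tends to $0$, there are $s,s'\ge1$ with $\kappa_F(s)\ne\kappa_F(s')$. Suppressing the argument $(p,\cdot)$, the functions
$$b_F=\frac{F_s-F_{s'}}{\kappa_F(s)-\kappa_F(s')},\qquad F_\infty=F_s-\kappa_F(s)\,b_F$$
are then good. In particular $A_j(b_F)$ is bounded. Since $\kappa_F(s_j)\to0$,
$$A_j(F_{s_j})=A_j(F_\infty)+\kappa_F(s_j)A_j(b_F)=a[k_j,n_j)\,f_\infty(p)+o(1).\qquad\blacksquare$$

### 4.2 Stepping Backward in Time

Define the finite constant
$$M\doteq\max_{p\in K}\big(\|h_c(p)\|+\|g_c(p)\|\big)+\bar L\operatorname{diam}K .$$
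The next lemma examines a window of length $\delta$ that ends at $p\in K$. The point $p'$ is where the window starts, and $\hat p$ is where it is farthest from $p$.

**Lemma 4.2.** *Let $p=(x,y)\in K$, $\delta>0$ and $a\in\{\alpha,\beta\}$. There are points $p'=(x',y')$ and $\hat p=(\hat x,\hat y)$ in $K$ such that, with $\rho\doteq\|p-\hat p\|$:*

*(i) if $a=\alpha$, then $y'=\hat y=y$ and*
$$\|x-\hat x\|\le M\delta,\qquad \|x-\delta h_c(p)-x'\|\le\bar L\rho\,\delta;$$

*(ii) if $a=\beta$, then*
$$\|y-\hat y\|\le M\delta,\qquad \|y-\delta g_c(p)-y'\|\le\bar L\rho\,\delta.$$

*Proof.* Write $p=\lim_j z_{n_j}/s_j$, where $s_j=r_{N_j}$ and $N_j\ge n_j\to\infty$. Let $m_j$ be the largest index $m<n_j$ with $a[m,n_j)\ge\delta$. Since $\sum_n a_n=\infty$, this index exists for large $j$ and tends to infinity. By maximality $a[m_j,n_j)<\delta+a_{m_j}$, so $a[m_j,n_j)\to\delta$.

Let $l_j$ maximize $\|z_l/s_j-p\|$ over $m_j\le l\le n_j$. Because $m_j\le l_j\le N_j$, the sequences $z_{m_j}/s_j$ and $z_{l_j}/s_j$ are bounded and their limit points lie in $K$. Pass to a subsequence along which
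$$z_{m_j}/s_j\to p'\in K,\qquad z_{l_j}/s_j\to\hat p\in K.$$
Then $\rho\le\operatorname{diam}K$, and $\|z_i/s_j-p\|\le\rho+o(1)$ uniformly over $m_j\le i\le n_j$.

Let $k_j$ stand for either $m_j$ or $l_j$. For both choices of $a$, the sums $\beta[k_j,n_j)$ are bounded. By (1),
$$\frac{y_{n_j}-y_{k_j}}{s_j}=\sum_{i=k_j}^{n_j-1}\beta_i\,G_{s_j}(z_i/s_j,W_{i+1}).$$
Replacing every $z_i/s_j$ by $p$ changes this sum by at most $(\rho+o(1))\sum_{i=k_j}^{n_j-1}\beta_iL(W_{i+1})$. Lemma 4.1 therefore gives
$$\Big\|\frac{y_{n_j}-y_{k_j}}{s_j}-\beta[k_j,n_j)\,g_c(p)\Big\|\le\bar L\rho\,\beta[k_j,n_j)+o(1).\tag{2}$$

Suppose $a=\beta$, and let $j\to\infty$ in (2). With $k_j=l_j$ we have $\beta[k_j,n_j)\le\delta+o(1)$, so
$$\|y-\hat y\|\le(\|g_c(p)\|+\bar L\rho)\,\delta\le M\delta.$$
With $k_j=m_j$ we have $\beta[k_j,n_j)\to\delta$, which gives the second bound in (ii).

Suppose $a=\alpha$. Then $\beta[k_j,n_j)\to0$ because $\beta_n/\alpha_n\to0$, so (2) gives $y'=\hat y=y$. Since $\alpha[k_j,n_j)$ is now bounded, the derivation of (2) also applies with $(x,\alpha,H,h)$ in place of $(y,\beta,G,g)$. The same two choices of $k_j$ give the bounds in (i). $\blacksquare$

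### 4.3 A Tangency Criterion for ODEs

We need one fact about ODEs. The first half of its proof is the Lipschitz case of Nagumo's invariance theorem (Nagumo, 1942; Brezis, 1970).

**Lemma 4.3.** *Let $f:\mathbb R^d\to\mathbb R^d$ be Lipschitz, and let $e$ be a GAS equilibrium of $\dot u=f(u)$. Let $X$ be a nonempty compact set such that, for each $v\in X$,*
$$\operatorname{dist}(v-\delta f(v),X)=o(\delta)\qquad\text{as }\delta\downarrow0 .$$
*Then $X=\{e\}$.*

*Proof.* Let $\ell$ be a Lipschitz constant of $f$. Fix $v\in X$, and let $u:\mathbb R\to\mathbb R^d$ be the solution with $u(0)=v$. For $t\ge0$, put $D(t)\doteq\operatorname{dist}(u(-t),X)$, and let $v_t\in X$ attain this distance. Since $u(-t-\delta)=u(-t)-\delta f(u(-t))+o(\delta)$, the hypothesis at $v_t$ gives
$$D(t+\delta)\le\|u(-t-\delta)-v_t+\delta f(v_t)\|+o(\delta)\le(1+\ell\delta)D(t)+o(\delta).$$
As $D$ is locally Lipschitz, $D'\le\ell D$ almost everywhere and $\exp(-\ell t)D(t)$ is nonincreasing. Since $D(0)=0$, we get $u(-t)\in X$ for all $t\ge0$.

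By compactness, $u(-t_j)\to v'$ for some $v'$ and some $t_j\to\infty$. Given $\epsilon>0$, choose an open ball $B$ around $e$ such that solutions starting in $B$ stay within $\epsilon$ of $e$. The solution starting at $v'$ lies in $B$ at some time $T$. By continuous dependence on the initial condition, $u(T-t_j)\in B$ for large $j$. Taking also $t_j\ge T$ gives $\|u(0)-e\|\le\epsilon$. Hence $v=e$. $\blacksquare$

### 4.4 Completing the Proof

*Proof of Lemma 3.1.* We apply Lemma 4.3 once in each timescale. Let $Y$ be the projection of $K$ onto the $y$ coordinate, a nonempty compact set.

**Fast timescale.** Fix $y\in Y$. The slice $X\doteq\{x:(x,y)\in K\}$ is nonempty and compact. For $x\in X$ and $\delta>0$, Lemma 4.2(i) gives $x'\in X$ and $\rho=\|x-\hat x\|\le M\delta$. Therefore
$$\operatorname{dist}\big(x-\delta h_c(x,y),\,X\big)\le\bar LM\delta^2 .$$
Lemma 4.3 with $f=h_c(\cdot,y)$ gives $X=\{\lambda_c(y)\}$. Thus
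$$K=\{(\lambda_c(y),y):y\in Y\}.\tag{3}$$

**Slow timescale.** Let $\Lambda$ be a Lipschitz constant of $\lambda_c$. For $y\in Y$ and $\delta>0$, apply Lemma 4.2(ii) at $p=(\lambda_c(y),y)$. By (3), $\hat p$ also lies on the graph of $\lambda_c$, so
$$\rho\le(1+\Lambda)\|y-\hat y\|\le(1+\Lambda)M\delta.$$
Since $y'\in Y$,
$$\operatorname{dist}\big(y-\delta g_c(\lambda_c(y),y),\,Y\big)\le\bar L(1+\Lambda)M\delta^2 .$$
Lemma 4.3 with the Lipschitz field $f(y)=g_c(\lambda_c(y),y)$ gives $Y=\{y_c^*\}$. Together with (3), this proves the lemma. $\blacksquare$

## 5 Stability of the Two-Timescale Iterates

*Proof of Theorem 3.2.* Suppose the iterates are unbounded on a path in the event of Assumption 6. Then $c=\infty$, so $K=\{0\}$ by Lemma 3.1 and Assumption 5. However, $r_n>r_{n-1}$ for infinitely many $n$, and $\|z_n/r_n\|=1$ at each such $n$. So $K$ contains a unit vector, a contradiction. $\blacksquare$

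The bound $\|x_n\|\le C(1+\max_{i\le n}\|y_i\|)$ with a path-dependent constant $C$, which is Lemma 3.1 of Mahadevan et al. (2026), now follows with $C=\sup_n\|x_n\|$.

## 6 Convergence of the Two-Timescale Iterates

*Proof of Theorem 3.3.* By Theorem 3.2, almost surely $c=1$ and $r_n\equiv1$. Then $K$ is the set of limit points of the bounded sequence $\{z_n\}$, and Lemma 3.1 gives $z_n\to(\lambda(y^*),y^*)$. Since $\lambda$ is continuous, also $x_n-\lambda(y_n)\to0$. $\blacksquare$

## 7 Related Work

The theorems and their setting are due to Mahadevan et al. (2026), and several ingredients of our proof come from earlier work. The ODE at infinity is from Borkar and Meyn (2000), and its two-timescale form is from Lakshminarayanan and Bhatnagar (2017). The running max of $\|z_n\|$ is the slow timescale scaling factor of Mahadevan et al. (2026), who apply it forward in time. Treating the fast variable first and the slow variable second follows Borkar (1997). Studying bounded SA through the invariance of its limit set is the approach of Benaïm (1996).

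The summation by parts in Lemma 4.1 is the standard averaging step (Kushner and Yin, 2003; Liu et al., 2025), and Lemma 4.3 combines two classical facts about ODEs. What this work adds is the two-index limit set $K$ and the backward tangency estimate of Lemma 4.2.

Other recent analyses work under different hypotheses. Vidyasagar (2026) proves boundedness and rates by martingale methods, assuming Lyapunov functions that certify exponential stability and conditional moment bounds on the noise. Singh et al. (2026) obtain finite-time bounds under controlled Markov noise, with a finite state space and a projected slow iterate. Neither result contains Theorems 3.2 and 3.3.

## 8 Conclusion

This work reduces the stability and convergence of two-timescale Markovian SA to identifying one compact set. Looking backward from the running max removes the need for growth bounds, and a tangency condition replaces the approximation of ODE trajectories. Like the original proof, the argument gives no rate. A natural next question is whether it extends to chains whose transition kernel depends on the iterates.
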